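# Fluctuations of the Optimal Representation Size: Limit Laws and Critical Windows in Pretraining and Linear Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that is learned from unlabelled data and then frozen must be given a size. Njaradi et al. computed the limiting error of PCA pretraining followed by linear probing in a spiked model, and with it the optimal fraction $\alpha^\star$ of the $p$ components. We ask how well this number describes the size $\hat m$ that is actually best for a given pair of datasets. We prove that, on both sides of the interpolation threshold, the error curve is locally a random walk with explicit independent steps. This gives the limit law of $\hat m$. At a regular interior optimum, $\hat m-\alpha^\star p$ has order $p^{2/3}$ and follows Chernoff's distribution. At a phase boundary where the optimum reaches an edge of the pretraining spectrum, it has order $p^{4/7}$, and the transition is spread over $p^{5/7}$ labelled samples. In three other phases, $\hat m$ stays within $O(1)$ of $1$, of $p$, or of the number of pretraining samples. Finally, no selection rule can track the large fluctuations, even if it knows every scalar parameter and has a validation set of proportional size.

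## 1 Introduction

Many learning pipelines extract features from a large unlabelled corpus, freeze them, and fit a linear probe on a small labelled set. The number of features trades the signal that is discarded against the cost of estimating the probe. In practice it is tuned on one pretrained model and one labelled dataset.

Njaradi, Dominé, Swanson, Mondelli and Saxe [1] introduced a solvable model of this choice, in which the features are the top $m$ principal components (PCs) of spiked Gaussian data. They found the limiting generalisation error as a function of $\alpha=m/p$ and drew a phase diagram for its minimiser $\alpha^\star$.

The best size $\hat m$ for the probe that has actually been trained is random. **How far is it from $\alpha^\star p$, and can the difference be learned from the data?** The limiting curve does not settle this. A smooth perturbation of order $p^{-1/2}$ would move its minimum by $p^{1/2}$ components, while an arbitrary one could move it by $p^{3/4}$. The answer depends on the joint law of the errors at neighbouring sizes. Our contributions are the following.

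- We couple the increments of the error curve to independent products of Gaussians. The coupling holds simultaneously for all sizes away from the interpolation threshold, and it allows distinct pretraining and downstream spikes (Theorem 1).
- We derive the limit law of $\hat m$ and of the error lost by using $\alpha^\star$ (Theorem 2). For a shared spike we classify all optima below the interpolation threshold and find the scales $1$, $p^{4/7}$ and $p^{2/3}$ (Corollary 1). The two larger scales survive averaging over the labelled data (Corollary 2).
- We show that no selection rule locates $\hat m$ more finely than these scales (Theorem 3).

## 2 Related work

**Optimal size in high-dimensional regression.** Breiman and Freedman [3] and Leeb [4] established first-order optimality of data-driven model sizes for least squares with random design. Green and Romanov [2] found the limiting optimal number of components in principal component regression, and [1] treats components learned from separate data. These results concern limiting errors or uniform approximations of them. For ridge regression, a recent uniform approximation bounds the tuning regret by $O_P(n^{-1/2})$ [5]. To our knowledge, the distribution of the realised optimal size has not been derived in these models.

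**Fluctuations in model selection.** Random walks describe the order chosen by AIC when the true model is finite [6, 7]. Closest in spirit to our work, Maillard [8] approximates cross-validation criteria for trigonometric density estimators by a convex function plus a time-changed Brownian motion. That randomness comes from estimating the error. Ours is present in the true error and is partly created by pretraining. Hall and Marron [9] showed that the loss-optimal kernel bandwidth cannot be estimated beyond a certain rate, and Theorem 3 is a result of the same kind. Minimisers of Brownian motion with power drift are classical [10–13], and we use the standard argmin method of [11].

**Spiked covariance models.** We use eigenvalue estimates from [14, 15]. Gaussian limits for individual non-outlier eigenvector components near the spectral edge are proved in [15]. We need a joint approximation of all such components with a polynomial rate, which we prove for Gaussian data (Lemma 1).

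## 3 Setup

We use the two-stage model of [1], with covariances
$$\Sigma_u=I+(\lambda_u-1)\mathbf v\mathbf v^\top,\qquad \Sigma_l=I+\ell\,\mathbf q\mathbf q^\top,\qquad \ell=\lambda_l-1,$$
where $\lambda_u,\lambda_l>1$ and $\mathbf v,\mathbf q\in\mathbb R^p$ are unit vectors.

1. **Pretraining.** The matrix $X_u$ has $n_u$ independent $\mathcal N(0,\Sigma_u)$ rows. The matrix $X_u^\top X_u/n_u$ has eigenvalues $\theta_1\ge\dots\ge\theta_p$ and eigenvectors $U=(\mathbf u_1,\dots,\mathbf u_p)$. Signs, and the basis of any null space, are uniformly random. We write $U_m$ for the first $m$ columns and $\mathcal P_m=U_mU_m^\top$.
2. **Probing.** Independently, $X_l$ has $n_l$ independent $\mathcal N(0,\Sigma_l)$ rows, and $\mathbf y_l=X_l\mathbf w^\star+\boldsymbol\xi$ with independent noise $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. The probe of size $m$ is $\hat{\mathbf w}_m=(X_l\mathcal P_m)^\dagger\mathbf y_l$.

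Our objects are the generalisation error of the trained probe and its minimiser:
$$E_m=\sigma^2+(\hat{\mathbf w}_m-\mathbf w^\star)^\top\Sigma_l(\hat{\mathbf w}_m-\mathbf w^\star),\qquad \hat m=\arg\min_{1\le m\le p}E_m .$$
The error in [1] is further averaged over $\boldsymbol\xi$ and has the same limit.

Choose an orthonormal frame $V=(\mathbf v,\mathbf v_2,\mathbf v_3)$ with $\mathbf w^\star=V\mathbf a$ and $\mathbf q=V\mathbf b$. The coordinates $\mathbf a\ne0$ and $\mathbf b$ stay fixed as $p\to\infty$, with $n_u=\lfloor p/\gamma_u\rfloor$ and $p/n_l\to\gamma_l\in(0,\infty)$. We assume $\gamma_u\ne1$ and $\gamma_u\neq(\lambda_u-1)^2$, the latter being the Baik–Ben Arous–Péché (BBP) threshold. We set $\gamma_{\rm eff}=\alpha\gamma_l$.

We write $x_k=O_\prec(y)$ if, for every $\epsilon>0$, the probability that $|x_k|\le p^\epsilon y$ holds *for all $k$ under consideration* tends to one. We write $x_k\approx x_k'$ if $x_k-x_k'=O_\prec(p^{-1/2})$.

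## 4 Theoretical analysis of the optimal size

We first describe the error curve and then locate its minimum. All proofs are in the appendices.

### 4.1 Asymptotic expressions

For $\alpha\le\min\{1,1/\gamma_u\}$, let $\theta(\alpha)$ be the upper $\alpha$-quantile of the Marchenko–Pastur law with ratio $\gamma_u$. It decreases from $\lambda_+$ to $\lambda_-$, where $\lambda_\pm=(1\pm\sqrt{\gamma_u})^2$. For larger $\alpha$, set $\theta(\alpha)=0$. Define
$$\theta^*=\frac{\lambda_u(\lambda_u-1+\gamma_u)}{\lambda_u-1}>\lambda_+,\qquad H(\alpha)=\frac{\lambda_u\gamma_u}{(\lambda_u-1)(\theta^*-\theta(\alpha))},$$
together with $D(\alpha)=\operatorname{diag}(H(\alpha),1,1)$ and $Q(\alpha)=\int_\alpha^1D$. The effective spike, leak coefficient and residual variance of [1] are
$$\bar\lambda=\lambda_l-\ell\,\mathbf b^\top Q\mathbf b,\qquad A=\frac{\ell\,\mathbf a^\top Q\mathbf b}{\bar\lambda},\qquad s^2=\sigma^2+\mathbf a^\top Q(\mathbf a+A\mathbf b).\tag{1}$$
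The signal gained per unit of size is
$$h(\alpha)=-\frac{d\,s^2}{d\alpha}=(\mathbf a+A\mathbf b)^\top D\,(\mathbf a+A\mathbf b).$$
Let $E_\infty(\alpha)$ be the limiting error of [1, Theorem 2]. It equals $s^2/(1-\gamma_{\rm eff})$ when $\gamma_{\rm eff}<1$, is infinite at $\gamma_{\rm eff}=1$, and is given by (10) when $\gamma_{\rm eff}>1$.

**Theorem 1 (The error curve is a random walk).** *Fix $\epsilon_0>0$, let $\mathcal I=\{1\le k\le p:|k/n_l-1|\ge\epsilon_0\}$, and evaluate all functions at $\gamma_l=p/n_l$. On an enlarged probability space there are independent centred Gaussian pairs $(\phi_k,\psi_k)$, with covariance matrices $\Gamma(k/p)$, such that for $k\in\mathcal I$*
$$E_k\approx E_\infty(k/p),\qquad p\,(E_k-E_{k-1})\approx\phi_k\psi_k\quad(k\ge2).$$
*The matrix $\Gamma$ has positive diagonal, and $\Gamma_{12}=E_\infty'$. Away from $\gamma_{\rm eff}=1$, both $\Gamma$ and $\partial_{\gamma_l}\Gamma$ are continuous in $(\alpha,\gamma_l)$, except for a jump at $\alpha=1/\gamma_u$. For $k<n_l$,*
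$$\phi_k=\sqrt h\,Z_k+\tau Z_k',\qquad \psi_k=\frac{\tau Z_k'-\sqrt h\,Z_k-2\tau\sqrt{\gamma_{\rm eff}}\,Z_k''}{1-\gamma_{\rm eff}},\tag{2}$$
*where $\tau^2=\gamma_lE_\infty$ and $Z_k,Z_k',Z_k''$ are independent standard Gaussians. For $k>n_l$ the pair is given by (11).*

Each variable in (2) has its own origin.

- $Z_k$ comes from *pretraining*. It measures the overlap of the new PC with $\mathbf w^\star+A\mathbf q$, the task corrected for the leak.
- $Z_k'$ is the *chance correlation* of the new feature with the training residual.
- $Z_k''$ is the effect of *refitting* the earlier coefficients.

Where $E_\infty'=0$, the steps are centred and have standard deviation $\varrho=\sqrt{\Gamma_{11}\Gamma_{22}}$. Below the interpolation threshold this happens when $h=\tau^2$, so that
$$\varrho=\frac{2h\sqrt{1+2\gamma_{\rm eff}}}{1-\gamma_{\rm eff}}.\tag{3}$$

### 4.2 Optimal representation size

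Suppose that $E_\infty$ has a unique minimiser $\alpha^\star\in[0,1]$, and put $m^\star=\max\{1,\lfloor\alpha^\star p\rfloor\}$. The point $\alpha^\star$ has two sides, or one if it is an endpoint. We call a side *steep* if $E_\infty'$ has a nonzero limit there. We call it *flat*, with exponent $\kappa>0$ and coefficient $\mu>0$, if on that side
$$E_\infty'(\alpha^\star+x)\sim\mu\operatorname{sgn}(x)|x|^\kappa\qquad(x\to0).$$
Let $B$ be a standard two-sided Brownian motion.

**Theorem 2 (Limit law of the optimal size).**

*(a) If every side is steep, then $\hat m-m^\star$ converges in distribution to the minimiser of a random walk started at $0$. Its steps are independent. To the right they have the law of $\phi\psi$ under $\Gamma(\alpha^\star+)$, and to the left the law of $-\phi\psi$ under $\Gamma(\alpha^\star-)$.*

*(b) Suppose that one side is flat and any other is steep, or that $\alpha^\star\ne1/\gamma_u$ and both sides are flat with the same $\kappa$ and $\mu$. Let $T$ be the half-line or line of flat directions, take the values of all functions at $\alpha^\star$ as limits along $T$, and set*
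$$K=\left(\frac{(1+\kappa)\varrho}{\mu}\,p^{\kappa}\right)^{2/(2\kappa+1)}.$$
*If $p/n_l=\gamma_l+(\delta+o(1))K^{-1/2}$ for some $\delta\in\mathbb R$, then*
$$\left(\frac{\hat m-m^\star}{K},\ \frac{p\,(E_{\hat m}-E_{m^\star})}{\varrho\sqrt K}\right)\Rightarrow\left(\arg\min_TY,\ \min_TY\right),$$
*where*
$$Y(t)=B(t)+|t|^{1+\kappa}+\frac{\delta\,\partial_{\gamma_l}E_\infty'(\alpha^\star)}{\varrho}\,t .$$

For $\kappa=1$, $T=\mathbb R$ and $\delta=0$, the minimiser is Chernoff's variable $\mathsf C=\arg\min\{B(t)+t^2\}$. This covers every unique interior optimum with $\alpha^\star\ne1/\gamma_u$ and $E_\infty''(\alpha^\star)>0$, whether or not the probe interpolates.

**Phase transitions.** For a shared spike we can decide which case occurs. Let $r_v=\mathbf v^\top\mathbf w^\star/\|\mathbf w^\star\|$ and
$$\chi(\alpha)=\frac{h(\alpha)}{s^2(\alpha)+\alpha h(\alpha)}.$$

**Corollary 1 (Phase diagram for a shared spike).** *Let $\Sigma_l=\Sigma_u$, $r_v\ne0$ and $n_l=\lfloor p/\gamma_l\rfloor$. Assume that $E_\infty$ has no global minimiser above the interpolation threshold, which is automatic if $\gamma_l<1$. Then $\chi$ is strictly decreasing, $\alpha^\star$ is unique, and one of the following cases holds. Rows marked † occur only for $\gamma_u>1$.*

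| Value of $\gamma_l$ | $\alpha^\star$ | Optimal size |
|---|---|---|
| above $\chi(0)$ | $0$ | $\hat m=O_P(1)$ |
| below $\chi(1)$ | $1$ | $\hat m=p-O_P(1)$ |
| † strictly between $\chi(\gamma_u^{-1}+)$ and $\chi(\gamma_u^{-1})$ | $\gamma_u^{-1}$ | $\hat m=n_u+O_P(1)$ |
| $\chi(\alpha)$ with $\alpha\notin\{0,\gamma_u^{-1},1\}$ | $\alpha$ | $(\hat m-m^\star)/K_{\rm bulk}\Rightarrow\mathsf C$ |
| † $\chi(\gamma_u^{-1}+)$ or $\chi(1)$ | $\gamma_u^{-1}$ or $1$ | $\lvert\hat m-m^\star\rvert/K_{\rm bulk}\Rightarrow\arg\min_{t\ge0}\{B(t)+t^2\}$ |
| $\chi(0)$ or $\chi(\min\{1,\gamma_u^{-1}\})$ | $0$ or $\min\{1,\gamma_u^{-1}\}$ | $\lvert\hat m-m^\star\rvert/K_{\rm edge}\Rightarrow\arg\min_{t\ge0}\{B(t)+t^{5/3}\}$ |

*With all functions evaluated at $\alpha^\star$ from the flat side, the scales are*
$$K_{\rm bulk}=\left(\frac{4h\sqrt{1+2\gamma_{\rm eff}}}{|h'|}\right)^{2/3}p^{2/3},\qquad K_{\rm edge}=\left(\frac{10h\sqrt{1+2\gamma_{\rm eff}}}{3h_\pm}\right)^{6/7}p^{4/7}.$$
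*Here the upper sign applies at $\alpha^\star=0$, the lower sign applies at the other edge, and*
$$h_\pm=\frac{h-\|\mathbf w^\star\|^2(1-r_v^2)}{\theta^*-\lambda_\pm}\,\sqrt{\gamma_u}\left(\frac{3\pi\lambda_\pm}{2}\right)^{2/3}.$$

The value $\chi(1)$ is the boundary found in [1, Corollary 2], at which compression starts to help. When $n_u>p$ it belongs to the last row. On this boundary the limiting theory keeps every PC, but the best probe discards order $p^{4/7}$ of them. By Theorem 2(b), the transition has width $p^{-2/7}$ in $\gamma_l$, which is order $p^{5/7}$ labelled samples.

The exponent comes from the square-root edge of the spectrum. Moving $j$ components away from that edge costs order $j(j/p)^{2/3}/p$ on average and can gain order $\sqrt j/p$ by chance. The two balance at $j=p^{4/7}$.

The constants can be large. Take $\lambda_u=\lambda_l=5$, $r_v=1$, $\|\mathbf w^\star\|^2/\sigma^2=9$ and $\gamma_u=2$, and let $\gamma_l=\chi(3/4)\simeq0.785$. Then $\alpha^\star=3/4$, $|h'|/h=4/7$ and $K_{\rm bulk}\simeq4.74\,p^{2/3}$. Since $\mathsf C$ has standard deviation $0.513$ [13], the limit law gives $\hat m/p$ a standard deviation of about $2.4\,p^{-1/3}$. This is still five percentage points at $p=10^5$.

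**Averaging over labelled data.** One might hope to remove the fluctuations by training many probes on the same pretrained model and averaging their errors. This changes only the constant.

**Corollary 2 (A fixed pretrained model).** *Let $\bar m$ minimise $\mathbb E[E_m\mid U]$ over $m\le\min\{p,n_l-2\}$. The last three rows of Corollary 1 hold for $\bar m$, with $K_{\rm bulk}$ divided by $(2+4\gamma_{\rm eff})^{1/3}$ and $K_{\rm edge}$ divided by $(2+4\gamma_{\rm eff})^{3/7}$.*

## 5 Selecting the size from data

A *selection rule* $\tilde m$ is any function of the two datasets, the basis $U$, an independent validation set of $O(p)$ labelled samples, and the parameters $\mathbf a,\mathbf b,\lambda_u,\lambda_l,\sigma$. Only the orientation $V$ is unknown, and we take it uniformly random. A rotation-invariant rule, such as hold-out or cross-validation, performs equally for all $V$. For such rules the next result therefore holds at every fixed $V$.

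**Theorem 3 (The fluctuations cannot be tracked).** *In the setting of Theorem 2(b), no sequence of selection rules satisfies $\tilde m-\hat m=o_P(K)$, and none satisfies $E_{\tilde m}-E_{\hat m}=o_P(\sqrt K/p)$.*

The choice $\tilde m=m^\star$ attains both orders. The best achievable regret is thus of order $p^{-2/3}$ at a regular interior optimum and $p^{-5/7}$ on an edge boundary.

## 6 Discussion

At an interior optimum, the best size is poorly determined, but missing it costs little. Two runs of the same pipeline can disagree by order $p^{2/3}$ components, and each loses only order $p^{-2/3}$ by using the limiting size. An observed optimal size is therefore a noisy test of a theory. Table 1 of [1] reports a mean discrepancy of about 8% of $p$ at $p=200$, even for exact PCA followed by regression. The slow rates found here are one possible cause, but we have run no simulations to test this.

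Our analysis covers Gaussian data, rank-one spikes and unregularised probes. It excludes $\gamma_u=1$, the BBP threshold, and parameters at which $E_\infty$ has several global minimisers. These cases remain open, as do richer spectra, whose singularities may produce other exponents.

## References

[1] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli and A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

[2] A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. *Ann. Statist.* 53, 2025.

[3] L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 1983.

[4] H. Leeb. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14, 2008.

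[5] T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

[6] R. Shibata. Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* 63, 1976.

[7] M. Woodroofe. On model selection and the arc sine laws. *Ann. Statist.* 10, 1982.

[8] G. Maillard. Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962, 2021.

[9] P. Hall and J. S. Marron. On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* 15, 1987.

[10] H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 1964.

[11] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[12] F. T. Wright. The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9, 1981.

[13] P. Groeneboom and J. A. Wellner. Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10, 2001.

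[14] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.

[15] A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 2016.

[16] T. N. E. Greville. Some applications of the pseudoinverse of a matrix. *SIAM Rev.* 2, 1960.

## Appendix A: Standard results and proofs

### A.1 Standard results

We bound Gaussian linear forms, norms and quadratic forms by Gaussian concentration and the Hanson–Wright inequality. A union bound makes these estimates uniform in $k$. We also use three facts.

**(F1) Eigenvalues.** If the aspect ratio stays away from one, all nonzero eigenvalues of a white sample covariance matrix lie within $O_\prec(p^{-2/3})$ of their Marchenko–Pastur quantiles [14, Theorem 2.10]. The matrix $X_uX_u^\top$ is a positive rank-one perturbation of a white one. Interlacing and the $2/3$-Hölder continuity of the quantiles then give $\theta_k\approx\theta(k/p)$ for $k\ge2$.

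By [15, Theorem 2.3], $\theta_1\approx\theta^*$ for a *supercritical* spike, meaning $\gamma_u<(\lambda_u-1)^2$, and $\theta_1\approx\lambda_+$ for a subcritical one. Moreover $\int_0^1H=1-c_u$, where the limiting squared overlap $c_u$ of $\mathbf u_1$ with $\mathbf v$ is positive in the first case and zero in the second [1, Lemma 3].

**(F2) Inverse Wishart matrices.** Let $\mathbf Z$ be an $N\times j$ standard Gaussian matrix, with $N\asymp p$ and $j/N$ bounded below one. Then $\|(\mathbf Z^\top\mathbf Z)^{-1}\|=O_\prec(p^{-1})$ and
$$\operatorname{Tr}(\mathbf Z^\top\mathbf Z)^{-1}=\frac{j}{N-j}+O_\prec(p^{-1}),\qquad p\operatorname{Tr}(\mathbf Z^\top\mathbf Z)^{-2}=\frac{pNj}{(N-j)^3}+O_\prec(p^{-1}).$$
These follow from the exact inverse Wishart means and Gaussian concentration. Indeed, after truncating exponentially unlikely small singular values, both left sides are $O(1/p)$-Lipschitz in $\mathbf Z$.

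**(F3) Unique minimisers.** A continuous Gaussian process on a line or half-line whose increments all have positive variance has, almost surely, at most one minimiser [11, Lemma 2.6].

### A.2 Main ideas of the proofs

We reveal the labels first and then the features one at a time. Each new feature contains a fresh Gaussian vector, and the error depends on that vector, to leading order, through at most three projections. Lemma 1 supplies the corresponding independence for the pretraining stage.

**Conditional Gaussian decomposition.** Fix $k\in\mathcal I$ with $k\geq2$, and put $m=k-1$, $n=n_l$ and $\gamma=m/n$. Let
$$X=X_lU_m,\quad \mathbf x=X_l\mathbf u_k,\quad \mathbf q_m=U_m^\top\mathbf q,\quad q_k=\mathbf u_k^\top\mathbf q,\quad \Sigma_m=I+\ell\,\mathbf q_m\mathbf q_m^\top.$$
Let $\mathcal F_m$ be generated by $X$, $\mathbf y_l$ and the pretraining stage, including the Gaussians of Lemma 1. Define $\bar\lambda_m,A_m,s_m$ by (1), with $V^\top(I-\mathcal P_m)V$ in place of $Q$. By Lemma 1, they are $\approx\bar\lambda,A,s$ evaluated at $k/p$.

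As in [1], conditioning on $U$ and regressing the labels on $X$ gives
$$\mathbf y_l=X\bar{\mathbf w}+\boldsymbol\varepsilon,\qquad\bar{\mathbf w}=U_m^\top(\mathbf w^\star+A_m\mathbf q),$$
where $\boldsymbol\varepsilon\sim\mathcal N(0,s_m^2I)$ is conditionally independent of $X$. We have $\ell\,\mathbf q^\top(\mathbf w^\star-U_m\bar{\mathbf w})=A_m$. Hence corresponding entries of $\mathbf x$ and $\boldsymbol\varepsilon$ have covariance $\beta=\mathbf u_k^\top(\mathbf w^\star+A_m\mathbf q)$, and
$$\mathbf x=\frac{\ell q_k}{\bar\lambda_m}X\mathbf q_m+\frac{\beta}{s_m^2}\boldsymbol\varepsilon+\varsigma\,\mathbf z_k,\qquad\varsigma^2=1+\frac{\ell q_k^2}{\bar\lambda_m}-\frac{\beta^2}{s_m^2}.\tag{4}$$
Here $\mathbf z_k\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_m$ and is $\mathcal F_k$-measurable. Lemma 1 gives $q_k,\beta=O_\prec(p^{-1/2})$, so $\varsigma=1+O_\prec(p^{-1})$. It also gives $\sqrt p\,\beta\approx\sqrt h\,Z_k$, where $Z_k$ is a deterministic unit-variance linear form in the vector $\mathbf g_k$ of that lemma.

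**Adding one feature.** The pseudoinverse update [16] is $\hat{\mathbf w}_k-\hat{\mathbf w}_m=c_k\mathbf d_k$, with $\mathbf d_k=\mathbf u_k-U_mX^\dagger\mathbf x$ and
$$c_k=\frac{\mathbf x^\top\Pi\mathbf y_l}{\|\Pi\mathbf x\|^2}\quad(k<n),\qquad c_k=\frac{\mathbf x^\top G\mathbf y_l}{1+\|X^\dagger\mathbf x\|^2}\quad(k>n),\tag{5}$$
where $\Pi=I-XX^\dagger$ and $G=(XX^\top)^{-1}$. Put $\mathbf e=X^\dagger\mathbf y_l-\bar{\mathbf w}$. Expanding the squares gives
$$E_m=s_m^2+\mathbf e^\top\Sigma_m\mathbf e,\qquad E_k-E_m=c_k\big(2R_k+c_k\,\mathbf d_k^\top\Sigma_l\mathbf d_k\big),\tag{6}$$
$$R_k:=\mathbf d_k^\top\Sigma_l(\hat{\mathbf w}_m-\mathbf w^\star)=-\beta+\ell q_k\,\mathbf q_m^\top\mathbf e-\mathbf x^\top X^{\dagger\top}\Sigma_m\mathbf e.\tag{7}$$

### A.3 Proof for the error curve

*Proof of Theorem 1.*

**Step 1: The direction of the update.** Write $X=\mathbf Z\Sigma_m^{1/2}$ with $\mathbf Z$ standard Gaussian. By (F2), $\|X^\dagger\|=O_\prec(p^{-1/2})$. Equation (4) then gives $\|X^\dagger\mathbf x-X^\dagger\mathbf z_k\|=O_\prec(p^{-1/2})$. Consequently, for any choice of $\mathcal F_m$-measurable vectors $\mathbf t\in\mathbb R^m$,
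$$\mathbf t^\top X^\dagger\mathbf x=\|\mathbf t\|\,O_\prec(p^{-1/2}),\qquad\text{and in particular}\qquad V^\top\mathbf d_k=O_\prec(p^{-1/2}).\tag{8}$$
The spike changes $\operatorname{Tr}(X^{\dagger\top}X^\dagger)$ by a rank-one term of size $O_\prec(p^{-1})$. Therefore
$$\mathbf d_k^\top\Sigma_l\mathbf d_k\approx1+\|X^\dagger\mathbf x\|^2\approx1+\operatorname{Tr}(X^{\dagger\top}X^\dagger)\approx1+\frac{\min\{\gamma,1\}}{|\gamma-1|}.\tag{9}$$

**Step 2: Below the interpolation threshold.** Here $\mathbf e=X^\dagger\boldsymbol\varepsilon$ and $X^{\dagger\top}\Sigma_m\mathbf e=M\boldsymbol\varepsilon$, where $M=(\mathbf Z\mathbf Z^\top)^\dagger$. By (6) and (F2),
$$E_m=s_m^2+\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon\approx\frac{s^2}{1-\gamma}.$$
Insert (4) into (5) and (7). The two terms in (7) that contain $\mathbf q_m^\top\mathbf e$ cancel, because $X^\dagger X=I$ and $\Sigma_m\mathbf q_m=\bar\lambda_m\mathbf q_m$. This leaves
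$$c_k=\frac{\beta\|\Pi\boldsymbol\varepsilon\|^2/s_m^2+\varsigma\|\Pi\boldsymbol\varepsilon\|Z_k'}{\|\Pi\mathbf x\|^2},\qquad R_k=-\frac{\beta E_m}{s_m^2}-\varsigma\|M\boldsymbol\varepsilon\|Z_k''.$$
Here $Z_k'$ and $Z_k''$ are the components of $\mathbf z_k$ along $\Pi\boldsymbol\varepsilon$ and $M\boldsymbol\varepsilon$. These two vectors are orthogonal and $\mathcal F_m$-measurable. Concentration and (F2) give
$$\frac{\|\Pi\boldsymbol\varepsilon\|^2}{n-m}\approx s^2,\qquad\frac{\|\Pi\mathbf x\|^2}{n-m}\approx1,\qquad\sqrt p\,\|M\boldsymbol\varepsilon\|\approx\frac{\tau\sqrt\gamma}{1-\gamma}.$$
Hence
$$\sqrt p\,c_k\approx\sqrt h\,Z_k+\tau Z_k',\qquad\sqrt p\,R_k\approx-\frac{\sqrt h\,Z_k+\tau\sqrt\gamma\,Z_k''}{1-\gamma}.$$
Together with (6) and (9), this gives (2).

**Step 3: Above the interpolation threshold.** Let $\mathbf o_1=\mathbf q_m/\|\mathbf q_m\|$. Choose a unit vector $\mathbf o_2\perp\mathbf o_1$, depending only on $U$, such that $\bar{\mathbf w}=\omega_1\mathbf o_1+\omega_2\mathbf o_2$ with $\omega_2\ge0$. Set
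$$\mathbf f_0=\boldsymbol\varepsilon,\qquad\mathbf f_1=X\mathbf o_1,\qquad\mathbf f_2=X\mathbf o_2.$$
Given $U$, these are independent isotropic Gaussian vectors with variances $(v_0,v_1,v_2)=(s_m^2,\bar\lambda_m,1)$. They are independent of $W=XX^\top-\mathbf f_1\mathbf f_1^\top-\mathbf f_2\mathbf f_2^\top$, which is white Wishart with $m-2$ degrees of freedom. Put
$$t_1=\frac1{\gamma-1},\qquad t_2=\frac{\gamma_l\gamma}{(\gamma-1)^3},\qquad\nu_0=1,\qquad\nu_i=\frac1{1+v_it_1}\quad(i=1,2).$$
By (F2), $\mathbf f_i^\top W^{-1}\mathbf f_j\approx v_it_1\mathbf 1_{i=j}$ and $p\,\mathbf f_i^\top W^{-2}\mathbf f_j\approx v_it_2\mathbf 1_{i=j}$. The Woodbury formula turns these into
$$\mathbf f_i^\top G\mathbf f_j\approx\nu_iv_it_1\mathbf 1_{i=j},\qquad p\,\mathbf f_i^\top G^2\mathbf f_j\approx\nu_i^2v_it_2\mathbf 1_{i=j}.$$

Since $\mathbf e=X^\dagger\mathbf f_0-(I-X^\top GX)\bar{\mathbf w}$, the first relation gives $\mathbf o_1^\top\mathbf e\approx-\nu_1\omega_1$ and $\|\mathbf e\|^2\approx v_0t_1+\nu_1\omega_1^2+\nu_2\omega_2^2$. By (6),
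$$E_m\approx(1+t_1)\big(v_0+v_1\nu_1^2\omega_1^2+\nu_2^2\omega_2^2\big).\tag{10}$$

By the second relation, the vectors $\sqrt p\,G\mathbf f_i/(\nu_i\sqrt{v_it_2})$ lie within $O_\prec(p^{-1/2})$ of their Gram–Schmidt orthonormalisation, which is $\mathcal F_m$-measurable. Let $Z_{k,i}$ be the components of $\mathbf z_k$ along that orthonormal triple. Then
$$\sqrt p\,\mathbf z_k^\top G\mathbf f_i\approx N_i:=\nu_i\sqrt{v_it_2}\,Z_{k,i}.$$
We have $\mathbf y_l=\mathbf f_0+\omega_1\mathbf f_1+\omega_2\mathbf f_2$ and $X^{\dagger\top}\Sigma_m\mathbf e=G\big(\mathbf f_0+(v_1-1)(\mathbf o_1^\top\mathbf e)\mathbf f_1\big)$. Put $\beta'=\ell q_k\|\mathbf q_m\|\omega_1$. Inserting (4) into (5) and (7), and using $1-(v_1-1)\nu_1t_1=(1+t_1)\nu_1$, we obtain
$$\begin{aligned}
\sqrt p\,c_k&\approx\phi_k:=\frac{t_1\sqrt p\,(\beta+\nu_1\beta')+N_0+\omega_1N_1+\omega_2N_2}{1+t_1},\\
\sqrt p\,R_k&\approx\rho_k:=-(1+t_1)\sqrt p\,(\beta+\nu_1^2\beta')-N_0+(v_1-1)\nu_1\omega_1N_1,\\
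\psi_k&:=2\rho_k+(1+t_1)\phi_k .
\end{aligned}\tag{11}$$
By (6) and (9), $p(E_k-E_m)\approx\phi_k\psi_k$.

In this range $I-Q$ is uniformly positive definite, so the coefficients in (10) and (11) are smooth functions of $\gamma$ and $V^\top(I-\mathcal P_m)V$. This includes $\omega_2$, which vanishes identically if $\mathbf a\parallel\mathbf b$ and is bounded away from zero otherwise. By Lemma 1 we may replace the coefficients by their deterministic values at $k/p$, and $\sqrt p\,V^\top\mathbf u_k$ by $D^{1/2}\mathbf g_k$. We understand (10) and (11) with these replacements. Then $(\phi_k,\psi_k)$ is a deterministic linear function of $(\mathbf g_k,Z_{k,0},Z_{k,1},Z_{k,2})$. Both entries contain $N_0$ with a nonzero coefficient, so both have positive variance.

**Combining.** The variables extracted from $\mathbf z_k$ are standard Gaussian given $\mathcal F_{k-1}$ and are $\mathcal F_k$-measurable. They are therefore independent across $k$ and independent of all the $\mathbf g_j$. The regularity of $\Gamma$ follows from (2) and (11).

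Finally, sum the increments over an interval $[\alpha_1,\alpha_2]$ that avoids the threshold. The law of large numbers gives $E_\infty(\alpha_2)-E_\infty(\alpha_1)=\int_{\alpha_1}^{\alpha_2}\Gamma_{12}$, so $\Gamma_{12}=E_\infty'$. ∎

### A.4 Proof for the optimal size

*Proof of Theorem 2.*

**Step 1: Localisation.** Take $\epsilon_0$ small. By Theorem 1 and Lemma 2, with probability tending to one, all sizes with $m/p$ outside a given neighbourhood of $\alpha^\star$ have error at least $E_{m^\star}$ plus a positive constant. Inside a small neighbourhood,
$$p\,(E_{m^\star+j}-E_{m^\star})=S_j+\Delta_j+|j|\,O_\prec(p^{-1/2}).\tag{12}$$
Here $\Delta_j$ is the signed sum of the means $E_\infty'(k/p)$, and $S_j$ is a sum of $|j|$ independent centred variables with bounded fourth moments.

**Step 2: Steep sides.** Here $\Delta_j\ge c|j|$ for some $c>0$. By Kolmogorov's inequality, the probability that $|S_j|>c|j|/4$ for some $2^i\le|j|<2^{i+1}$ is $O(2^{-i})$. Thus (12) is at least $c|j|/2-O_P(1)$, uniformly in $j$.

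In case (a), it follows that $\hat m-m^\star$ is tight. On bounded sets, (12) converges to the stated walk. That walk drifts to $+\infty$ and has atomless steps, so its minimiser is unique. This proves (a).

**Step 3: Flat sides.** Since $K\le p^{1-\epsilon}$ for some $\epsilon>0$, the remainder in (12) is $|j|\,o_P(K^{-1/2})$. The scale $K$ is chosen so that
$$\frac{\mu K^{1+\kappa}}{(1+\kappa)p^\kappa}=\varrho\sqrt K.$$
A Riemann sum and a first-order expansion in $\gamma_l$ show that $\Delta_{\lfloor tK\rfloor}/(\varrho\sqrt K)$ converges, locally uniformly, to the drift of $Y$. By Donsker's theorem for triangular arrays, $S_{\lfloor tK\rfloor}/(\varrho\sqrt K)\Rightarrow B(t)$.

Now consider the shell $2^iK\le|j|<2^{i+1}K$, with $i$ larger than a fixed constant. There the drift and remainder together are at least $c\,2^{i(1+\kappa)}\sqrt K$, simultaneously for all such $i$ with probability tending to one. By Kolmogorov's inequality, $|S_j|$ exceeds half of this somewhere in the shell with probability $O(2^{-i(1+2\kappa)})$. These bounds are summable. Hence, with probability arbitrarily close to one, the rescaled curve exceeds $1$ outside a large compact subset of $T$.

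**Combining.** The process $Y$ tends to $+\infty$ and has a unique minimiser by (F3). Its minimum is strictly negative, by the law of the iterated logarithm at zero. On a steep side the rescaled curve is at least $-o_P(1)$, so such a side does not compete. The continuous mapping theorem proves (b). ∎

The same argument shows that, for any random size $\tilde m$,
$$E_{\tilde m}-E_{\hat m}=o_P(\sqrt K/p)\quad\Longrightarrow\quad\tilde m-\hat m=o_P(K).\tag{13}$$

### A.5 Proof for selection rules

*Proof of Theorem 3.* We construct a second orientation that explains the observations almost as well as $V$ but has a different optimal size. We assume that the right side of $\alpha^\star$ is flat. The other case is symmetric.

**Step 1: The perturbation.** Write $V=\mathbf N(\mathbf N^\top\mathbf N)^{-1/2}$, where $\mathbf N\in\mathbb R^{p\times3}$ has independent $\mathcal N(0,1/p)$ entries. The previous results apply conditionally on $\mathbf N$. By Section A.3,
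$$\ell\,\mathbf q^\top(\mathbf w^\star-\hat{\mathbf w}_m)=A_m-\ell\,\mathbf q_m^\top\mathbf e\approx\tilde A(m/p),$$
where $\tilde A=A$ below the threshold, and $\tilde A$ is the deterministic value of $A+\ell\|\mathbf q_m\|\nu_1\omega_1$ above it.

The vector $\tilde{\mathbf a}=\mathbf a+\tilde A(\alpha^\star)\mathbf b$ is nonzero. This is clear unless $\mathbf a=r\mathbf b$, and in that case $r\tilde A\ge0$. Let
$$\mathcal J=\{k:m^\star<k\le m^\star+K\},\qquad\boldsymbol\eta=K^{-1/2}\sum_{k\in\mathcal J}c_k\mathbf u_k,\qquad\mathbf N'=\mathbf N+\boldsymbol\eta\tilde{\mathbf a}^\top.$$
The vector $\boldsymbol\eta$ is a function of the observations $\mathcal D$, and $p\|\boldsymbol\eta\|^2\to\Gamma_{11}(\alpha^\star)$ in probability. Let $V'$ be the frame obtained from $\mathbf N'$. Let $E_m'$ be the error of the *same* probe $\hat{\mathbf w}_m$ when the true frame is $V'$, and let $\hat m'$ minimise $E_m'$.

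**Step 2: The observations do not separate the two frames.** Let $\pi$ be the conditional density of $\mathbf N$ given $\mathcal D$. Up to a constant, $\log\pi$ is $-p\|\mathbf N\|_F^2/2$ plus
$$\tfrac12(1-\lambda_u^{-1})\|X_u\mathbf v\|^2+\tfrac12(1-\lambda_l^{-1})\|\tilde X\mathbf q\|^2-\frac{\|\tilde{\mathbf y}-\tilde X\mathbf w^\star\|^2}{2\sigma^2},$$
where $(\tilde X,\tilde{\mathbf y})$ stacks the labelled and validation samples. This is a quadratic polynomial in $V$ whose gradient and Hessian have norm $O_P(p)$, uniformly over frames. The map $\mathbf N\mapsto V$ has bounded first and second derivatives where $\|\mathbf N^\top\mathbf N-I\|\le1/2$. Therefore the ratios $L_\pm=\pi(\mathbf N\pm\boldsymbol\eta\tilde{\mathbf a}^\top)/\pi(\mathbf N)$ satisfy
$$\log L_++\log L_-=O_P(p\|\boldsymbol\eta\|^2)=O_P(1).$$
Since $\mathbb E[L_-\mid\mathcal D]=1$, we have $L_-=O_P(1)$, and hence $1/L_+=O_P(1)$. For any measurable set $\mathcal B$ and any $C>0$, a change of variables gives
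$$\mathbb P\big((\mathcal D,\mathbf N')\in\mathcal B\big)\le\mathbb P(L_+<1/C)+C\,\mathbb P\big((\mathcal D,\mathbf N)\in\mathcal B\big).$$
Thus a rule with $\tilde m-\hat m=o_P(K)$ also satisfies $\tilde m-\hat m'=o_P(K)$. Its existence would force $\hat m-\hat m'=o_P(K)$.

**Step 3: The perturbed curve.** Since $\|V'-V\|=O_\prec(p^{-1/2})$, the ratio $E_m'/E_m$ tends to one in probability, uniformly in $m$. So Step 1 of Section A.4 applies to $E'$. For the increments we use the exact identity
$$E_k-E_{k-1}=c_k\,\mathbf d_k^\top\big[\hat{\mathbf w}_k+\hat{\mathbf w}_{k-1}-2V(\mathbf a+\tilde A_k\mathbf b)\big],$$
where $\tilde A_k=\ell\,\mathbf q^\top\big(\mathbf w^\star-\tfrac12(\hat{\mathbf w}_k+\hat{\mathbf w}_{k-1})\big)$. For either frame, $\tilde A_k\approx\tilde A(k/p)$.

The first $k-1$ PC coordinates of $\boldsymbol\eta$ are $\mathcal F_{k-1}$-measurable, so (8) gives
$$\mathbf d_k^\top\boldsymbol\eta=K^{-1/2}c_k\mathbf 1_{k\in\mathcal J}+O_\prec(p^{-1}).$$
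Also $V'=VC_1+\boldsymbol\eta\tilde{\mathbf a}^\top C_2$ for $3\times3$ matrices $C_1,C_2\approx I$. Using (8) again,
$$\mathbf d_k^\top V'=\mathbf d_k^\top V+K^{-1/2}c_k\mathbf 1_{k\in\mathcal J}\,\tilde{\mathbf a}^\top+O_\prec(p^{-1}).$$
It follows that
$$p\,(E_k'-E_{k-1}')\approx\phi_k\psi_k-2K^{-1/2}\phi_k^2\;\tilde{\mathbf a}^\top\big(\mathbf a+\tilde A(k/p)\mathbf b\big)\mathbf 1_{k\in\mathcal J}.$$

**Combining.** After summation and rescaling, the extra term converges uniformly to $-b_0\min\{t_+,1\}$, where $b_0=2\Gamma_{11}\|\tilde{\mathbf a}\|^2/\varrho>0$. This perturbation is bounded, so Section A.4 applies to both curves jointly. The pair $(\hat m-m^\star,\hat m'-m^\star)/K$ converges to the minimisers of $Y(t)$ and $Y(t)-b_0\min\{t_+,1\}$.

These minimisers differ whenever $\arg\min Y<1/2$ and $\inf_{t\ge1}Y(t)<\min Y+b_0/2$. That event has positive probability, by the full support of Wiener measure on compact intervals and the independence of increments. Hence $\hat m-\hat m'\ne o_P(K)$, and Step 2 proves the first claim. The second follows from (13). ∎

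### A.6 Auxiliary lemmas

**Lemma 1 (Gaussian coupling of the overlaps).** *There are independent vectors $\mathbf g_k\sim\mathcal N(0,I_3)$, coupled to the pretraining stage, such that*
$$\sqrt p\,V^\top\mathbf u_k\approx D(k/p)^{1/2}\mathbf g_k\qquad(2\le k\le p).$$
*Consequently, $V^\top(I-\mathcal P_m)V\approx Q(m/p)$ for $1\le m\le p$.*

*Proof.* Condition on eigenvalues that satisfy (F1). Put $L=n_u(1-1/\lambda_u)$ and $\mathbf z=U^\top\mathbf v$. Comparing the likelihood with that of white data shows that $U$ has density proportional to $\exp(\frac L2\sum_k\theta_kz_k^2)$ with respect to Haar measure. Thus $\mathbf z$ has this density on the unit sphere. Given $\mathbf z$, the pair $(U^\top\mathbf v_2,U^\top\mathbf v_3)$ is a uniform orthonormal pair in $\mathbf z^\perp$.

**Step 1: An exact representation.** For $g\in\mathbb R^p$ with $g_1\ne0$, define $\zeta>\theta_1$ and $\mathbf z(g)$ by
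$$\sum_k\frac{g_k^2}{L(\zeta-\theta_k)}=1,\qquad z_k(g)=\frac{g_k}{\sqrt{L(\zeta-\theta_k)}}.$$
The inverse map $(\mathbf z,\zeta)\mapsto g$ has Jacobian
$$\frac J2\prod_k\sqrt{L(\zeta-\theta_k)},\qquad J=\sum_k\frac{z_k^2}{\zeta-\theta_k},$$
and $\|g\|^2=L(\zeta-\sum_k\theta_kz_k^2)$. If $g$ has density proportional to $J^{-1}e^{-\|g\|^2/2}$, the density of $(\mathbf z,\zeta)$ therefore factorises, and $\mathbf z(g)$ has exactly the required law.

**Step 2: The weight $J^{-1}$.** Let $g$ first be standard Gaussian, and put
$$f(x)=\sum_{k\ge2}\frac{g_k^2}{L(x-\theta_k)}.$$
By (F1), $f(\theta^*)\approx1-c_u$. Near $\theta^*$, the function $-f'$ converges uniformly in probability to a positive continuous function. Moreover $J^{-1}\le\zeta\le\theta_1+\|g\|^2/L$, and the right side has bounded moments.

For a subcritical spike, $c_u=0$ and $\theta_1$ is separated from $\theta^*$. Hence $\zeta\approx\theta^*$, and $J^{-1}$ converges in $L^1$ to a positive constant.

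For a supercritical spike, $f(\theta_1)\le1-c_u/2$ outside an event of exponentially small probability. On this good event $z_1^2\ge c_u/2$, so
$$\zeta-\theta_1\le\frac{2g_1^2}{Lc_u},\qquad\frac LJ\le\frac{g_1^2}{z_1^4}\le\frac{4g_1^2}{c_u^2}.$$
Again $\zeta\approx\theta^*$. Also $z_1^2\to c_u$ and $J=Lz_1^4/g_1^2+O_P(1)$. The bounds on $J^{-1}$ give uniform integrability, so $L/J-g_1^2/c_u^2\to0$ in $L^1$.

**Step 3: Coupling.** The normalised weight thus converges in $L^1$ to $1$ or to $g_1^2$. Under the weighted law, it follows that $\zeta\approx\theta^*$ still holds, and that $(g_2,\dots,g_p)$ is within $o(1)$ of a standard Gaussian vector in total variation. A maximal coupling gives the first coordinate of the claim, because $p/(L(\zeta-\theta_k))\approx H(k/p)$.

For the other two coordinates, realise the uniform pair by orthonormalising two independent standard Gaussian vectors $g',g''$ against $\mathbf z$. The products $\mathbf z^\top g'$, $\mathbf z^\top g''$ and $g'^\top g''/\sqrt p$ are $O_\prec(1)$. The norms of $g'$ and $g''$ are $\sqrt p+O_\prec(1)$, and $z_k=O_\prec(p^{-1/2})$ for $k\ge2$. Hence $\sqrt p\,\mathbf u_k^\top\mathbf v_2\approx g_k'$ and $\sqrt p\,\mathbf u_k^\top\mathbf v_3\approx g_k''$.

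The last claim follows by summing $V^\top\mathbf u_k\mathbf u_k^\top V$ over $k>m$ and applying Bernstein's inequality. ∎

**Lemma 2 (Sizes near the interpolation threshold).** *If $\epsilon_0<1/4$, then with probability tending to one, $E_m\ge\sigma^2/(4\lambda_l\epsilon_0)$ for all $m\notin\mathcal I$.*

*Proof.* Condition on $U$. For $m\le n$ we have $E_m\ge\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon$, which has the law of $s_m^2\chi^2_m/\chi^2_{n-m+1}$. For $m>n$ we have
$$E_m\ge\boldsymbol\varepsilon^\top G\boldsymbol\varepsilon\ge\lambda_l^{-1}\boldsymbol\varepsilon^\top(\mathbf Z\mathbf Z^\top)^{-1}\boldsymbol\varepsilon,$$
and the right side has the law of $\lambda_l^{-1}s_m^2\chi^2_n/\chi^2_{m-n+1}$. Outside an event of exponentially small probability, each chi-squared numerator exceeds $n/2$ and each denominator is below $2\epsilon_0n$. Now use $s_m^2\ge\sigma^2$ and a union bound. ∎

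## Appendix B: Phase transitions

### B.1 Phase diagram for a shared spike

*Proof of Corollary 1.* With $\mathbf b=(1,0,0)^\top$, equation (1) gives
$$h=\|\mathbf w^\star\|^2\left(1-r_v^2+r_v^2\,\frac{\lambda_l^2H}{\bar\lambda^2}\right),\qquad\bar\lambda'=\ell H>0.$$
The function $H$ is nonincreasing, with a downward jump at $1/\gamma_u$ if $\gamma_u>1$. So $h$ is strictly decreasing, and $h'<0$ away from $0$, $1/\gamma_u$ and $1$. At the two ends of the null-space interval $(1/\gamma_u,1]$, the one-sided limits of $h'$ are finite and negative.

Since $1/\chi=\alpha+s^2/h$ has differential $s^2\,d(1/h)$, the function $\chi$ is strictly decreasing. Also $\alpha\chi(\alpha)<1$. Below the interpolation threshold,
$$(1-\alpha\gamma_l)^2E_\infty'=\gamma_ls^2-(1-\alpha\gamma_l)h=(s^2+\alpha h)(\gamma_l-\chi).\tag{14}$$
This changes sign at most once, which proves uniqueness and gives the stated values of $\alpha^\star$. A side is steep unless $\chi$ tends to $\gamma_l$ along it. Theorem 2(a) now gives the first three rows.

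On a side where $\chi\to\gamma_l$, the middle expression in (14) starts from zero and has differential $-(1-\alpha\gamma_l)\,dh$. Hence
$$E_\infty'(\alpha)\sim\frac{h(\alpha^\star)-h(\alpha)}{1-\gamma_{\rm eff}}.$$
In the fourth and fifth rows this gives $\kappa=1$ and $\mu=|h'|/(1-\gamma_{\rm eff})$.

In the last row, the Marchenko–Pastur density at distance $x$ from the edge $\lambda_\pm$ is asymptotic to $\sqrt x/(\pi\gamma_u^{3/4}\lambda_\pm)$. Integrating,
$$|\theta(\alpha)-\lambda_\pm|\sim\sqrt{\gamma_u}\left(\frac{3\pi\lambda_\pm}{2}\right)^{2/3}|\alpha-\alpha^\star|^{2/3}.$$
Since $\bar\lambda$ is Lipschitz, $|h(\alpha)-h(\alpha^\star)|\sim h_\pm|\alpha-\alpha^\star|^{2/3}$. Thus $\kappa=2/3$ and $\mu=h_\pm/(1-\gamma_{\rm eff})$. Theorem 2(b) with $\delta=0$, together with (3), gives both scales. ∎

### B.2 A fixed pretrained model

*Proof of Corollary 2.* The inverse Wishart mean gives
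$$\bar E_m:=\mathbb E[E_m\mid U]=s_m^2\,\frac{n-1}{n-m-1}.$$
Gaussian conditioning gives $s_{k-1}^2-s_k^2=\beta^2/(1+\ell q_k^2/\bar\lambda_{k-1})$. By Lemma 1, for $k\in\mathcal I$ with $k<n$,
$$\bar E_k\approx E_\infty(k/p),\qquad p\,(\bar E_k-\bar E_{k-1})\approx\frac{\tau^2-hZ_k^2}{1-\gamma_{\rm eff}}.$$
For the remaining sizes, $\bar E_k\ge\sigma^2/(2\epsilon_0)$.

These steps are independent and have mean $E_\infty'$. At a stationary point their variance is $2h^2/(1-\gamma_{\rm eff})^2=\varrho^2/(2+4\gamma_{\rm eff})$. Section A.4 applies with this variance in place of $\varrho^2$, which divides $K$ by $(2+4\gamma_{\rm eff})^{1/(2\kappa+1)}$. ∎
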